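\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{ass}{Assumption}[section]

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\begin{center}
{\Large\textbf{A smoothness threshold for randomized multi-index\\[2mm]
Monte Carlo on tensor grids}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study posterior expectations in log Gaussian Cox and density models with a
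product-form prior, when the quantity of interest is a black box of H\"older
smoothness $\kappa$ that can be evaluated only on tensor grids. Let the
discretization have order $s_i$ and cost exponent $\gamma_i$ in direction $i$,
and put $\lambda=\max\{\kappa^{-1}\sum_i\gamma_i/s_i,\ \max_i\gamma_i/(2s_i)\}$.
We prove that unbiased estimation with finite variance and finite expected cost
is possible on the whole smoothness class if and only if $\lambda<2$. For
$\lambda>2$ we find the exact order of the worst-case error of the best
randomized adaptive algorithm with expected cost $W$. It is $W^{-1/\lambda}$
times an explicit power of $\log W$. The upper bounds are attained by an
antithetic, prior-sampling variant of the randomized multi-index estimator of
Liang, Yang, Cotter and Law. Their variance assumption allows them to drop the
constraint $\sum_i\gamma_i/s_i\le2$. In our setting this constraint is necessary
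for any algorithm to have the canonical complexity MSE$^{-1}$ (MSE is mean
squared error) on bounded Lipschitz functionals. For their two-dimensional prior
and linear cost, the optimal complexity on this class is MSE$^{-5/4}$, which is
that of ordinary multilevel Monte Carlo.
\end{abstract}

\section{Introduction}

Bayesian inference for a random field $x$ on a $D$-dimensional domain leads to
integrals of the form
\begin{equation}\label{eq:target}
\pi(\varphi)=\frac{f(\varphi)}{Z},\qquad
f(\varphi)=\int\varphi(x)L(x)\,\pi_0(dx),\qquad Z=f(1),
\end{equation}
with prior $\pi_0$, likelihood $L$ and quantity of interest $\varphi$. The field
has to be discretized before $L$ or $\varphi$ can be evaluated. Suppose that
$\alpha_i$ refinements in direction $i$ leave an error of order
$2^{-s_i\alpha_i}$ in that direction and multiply the cost by
$2^{\gamma_i\alpha_i}$. Multilevel Monte Carlo (MLMC) \cite{heinrich,giles}
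refines all directions together. It has the canonical complexity MSE$^{-1}$ when
\begin{equation}\label{eq:sigma}
\sigma:=\sum_{i=1}^D\frac{\gamma_i}{s_i}
\end{equation}
is less than $2$, a condition that becomes harder to meet as $D$ grows.

Multi-index Monte Carlo \cite{hnt} refines the directions separately, on
anisotropic tensor grids. If mixed differences have second moments of order
$\prod_i2^{-\beta_i\alpha_i}$, it needs only $\beta_i>\gamma_i$ for each $i$.
A sequential Monte Carlo (SMC) version for \eqref{eq:target} is given in
\cite{lwyj}. Liang, Yang, Cotter and Law \cite{lycl} combined it with the
randomization of \cite{mcleish,rg} (see also \cite{cdhj}), and obtained the
randomized multi-index SMC (rMISMC) estimator, which has no discretization bias.
Their Theorem 3.4 gives canonical complexity for bounded Lipschitz $\varphi$,
assuming product-form rates for all bounded Lipschitz test functions. One
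advantage recorded in their Table 1 is that the constraint $\sigma\le2$ is
no longer needed.

A proof of product-form rates for a nonlinear functional normally uses the chain
rule once in each direction. For example, \cite{hhp} assumes two bounded
derivatives for two indices. This leaves open how much smoothness is really
needed, and whether another coupling or an adaptive method could manage with
less. The closest lower bounds known to us are those of \cite{dmr,cdmr} for
Lipschitz functionals of Gaussian measures. There the algorithm evaluates
$\varphi$ on a subspace, or a nested sequence of subspaces, of its own choice.
Those bounds do not distinguish tensor grids from other spaces of the same
dimension, and they concern only the Lipschitz class.

We answer the question for the log Gaussian models of \cite{lycl}, in every
dimension and for every H\"older smoothness $\kappa>0$. We consider all
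algorithms that access $\varphi$ through its values on tensor grids. The results
are as follows.
\begin{itemize}
\item Unbiased estimation with finite variance and finite expected cost is
possible on the whole class if and only if $\sigma<2\kappa$ and $\gamma_i<4s_i$
for all $i$. If either inequality is strictly reversed, we find the optimal
error up to a constant factor, logarithms included.
\item For Lipschitz functionals and $\sigma>2$, no such algorithm improves on
the order of MLMC. This applies to the prior used in \cite{lycl}, where
$\sigma\ge5/2$. For that prior there is a single bounded Lipschitz $\varphi$ on
which rMISMC has infinite variance or infinite expected cost for every index
distribution.
\item For $\kappa\ge2D$, antithetic increments relax the condition
$\gamma_i<2s_i$, which comes from $\beta_i=2s_i$, to the optimal condition
$\gamma_i<4s_i$.
\item The obstruction is not peculiar to Gaussian fields. Take any hierarchy and
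any scalar output whose error is nondegenerate of orders $s_i$, in the sense of
\eqref{eq:nondeg}. If the variance assumption of \cite{lycl} holds with
$\beta_i>\gamma_i$ for all bounded Lipschitz functions of this output, then
$\sigma\le2$.
\end{itemize}
These results do not contradict Theorem 3.4 of \cite{lycl}, which is conditional
on the variance assumption, or the experiments there, which use smooth
quantities of interest. They show when the assumption can hold for a quantity
that must itself be discretized, and what can be achieved when it does not.

Two ideas are borrowed. Testing an algorithm on a functional that vanishes on
all affordable subspaces is the method of \cite{dmr,cdmr}. Our contribution there
is a family of such functionals that can be summed with arbitrary signs without
loss of smoothness. Changing the sign of the newest Karhunen--Lo\`eve
coefficients is a known antithetic device in MLMC \cite{giles}; see \cite{gs} for
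antithetic MLMC and \cite{ht,mss} for other antithetic multi-index methods. We
apply it in each direction and show that the result is optimal.

Section~\ref{sec:problems} describes the models and the class of algorithms.
Section~\ref{sec:main} recalls rMISMC, introduces the antithetic version and
states the results. Section~\ref{sec:examples} applies them to examples. The
main proofs are in Appendix~\ref{app}.

\section{Motivating problems}\label{sec:problems}

Throughout, $c$ and $C$ are positive constants that may change from line to
line. They may depend on the model, on $\gamma$ and on $\kappa$, but not on the
multi-index, the sample size, the budget or the quantity of interest. We write
$a\asymp b$ if $cb\le a\le Cb$, and $|\alpha|=\sum_i\alpha_i$. The vectors $e_i$
are the standard basis, and multi-indices in
$\bbZ_+^D=\{0,1,\dots\}^D$ are ordered coordinatewise.

\subsection{Log Gaussian process models}

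Let $\sX$ be the real $L^2$ space of the torus $[0,2]^D$ with normalized
measure, with norm $\norm{\cdot}$. Let $\Omega=[0,1]^D$ and fix data
$z_1,\dots,z_n\in\Omega$, where $n\ge0$.

\begin{ass}\label{ass:model}
The prior $\pi_0$ is the law of the real stationary Gaussian field
\[
x(z)=m_0+\sum_{k\in\bbZ^D}\rho_k\xi_ke^{\mathrm{i}\pi k\cdot z},\qquad
\rho_k^2\asymp\prod_{i=1}^D(1+|k_i|)^{-1-2s_i}\quad(k\ne0).
\]
Here $s_i>0$, $\rho_{-k}=\rho_k$, and the $\xi_k$ are standard normal variables
(complex for $k\neq0$), independent apart from the relation
$\xi_{-k}=\overline{\xi_k}$. The likelihood is
\begin{equation}\label{eq:lik}
L(x)=\exp\Big(\sum_{j=1}^nx(z_j)\Big)\,\Psi\Big(\int_\Omega e^{x(z)}dz\Big),
\end{equation}
with $\Psi(v)=e^{-v}$ (log Gaussian Cox model, LGC) or $\Psi(v)=v^{-n}$ (log
Gaussian density model, LGP).
\end{ass}

The prior in \cite{lycl} has $D=2$ and $s_1=s_2=r/2$, with $r=1.6$. The LGP model
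with $n=0$ has $L\equiv1$, so the lower bounds below are not caused by an
unbounded likelihood.

\subsubsection{The finite approximation problem}

Let $E_\alpha$ be the space of real trigonometric polynomials with frequencies
$|k_i|\le2^{\alpha_i}$ for all $i$. These are the fields represented on the
tensor grid with index $\alpha$.\footnote{This is the truncation in Proposition
4.3 of \cite{lycl}, and it matches the rates $s_i=0.8$, $\beta_i=1.6$ reported
there. Section 2 of that paper uses the smaller cutoff $2^{\alpha_i/2}$.}
Let $x_\alpha$ be the orthogonal projection of $x$ on $E_\alpha$. Let
$\Delta=\Delta_1\cdots\Delta_D$ be the mixed difference, where
$\Delta_ia_\alpha=a_\alpha-a_{\alpha-e_i}$ if $\alpha_i>0$ and
$\Delta_ia_\alpha=a_\alpha$ otherwise. The blocks $y_\nu=\Delta x_\nu$ are the
projections of $x$ on mutually orthogonal subspaces. Under $\pi_0$ they are
independent stationary Gaussian fields, centered for $\nu\ne0$, and
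\begin{equation}\label{eq:block}
\operatorname{Var}y_\nu(z)\asymp2^{-2s\cdot\nu}.
\end{equation}
Nikolskii's inequality
$\norm{y_\nu}_\infty\le C2^{|\nu|/q}\norm{y_\nu}_{L^q}$, with $q$ large, gives
$\sum_\nu\bbE\norm{y_\nu}_\infty<\infty$. Hence, almost surely, $x$ is continuous,
$\sup_\alpha\norm{x_\alpha}_\infty<\infty$, and $x_\alpha\to x$ uniformly as
$\min_i\alpha_i\to\infty$. We write
\[
f_\alpha(\zeta)=\int L(x_\alpha)\zeta(x_\alpha)\,\pi_0(dx),\qquad
h_i=2^{-s_i\alpha_i},\qquad W_\alpha=2^{\gamma\cdot\alpha},
\]
where $\gamma_1,\dots,\gamma_D>0$ are given. Quadrature for the integral in
\eqref{eq:lik} is treated in Section~\ref{sec:verify}.

\subsection{Quantities of interest and algorithms}

Fix $\kappa>0$ and let $K=\lceil\kappa\rceil$. The class $\cC^\kappa$ consists of
the $K-1$ times Fr\'echet differentiable $\varphi:\sX\to\bbR$ with
\[
\norm{\varphi}_\kappa:=\sum_{k=0}^{K-1}\sup_x\norm{\nabla^k\varphi(x)}
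+\sup_{x\ne x'}
\frac{\norm{\nabla^{K-1}\varphi(x)-\nabla^{K-1}\varphi(x')}}
{\norm{x-x'}^{\kappa-K+1}}<\infty .
\]
Thus $\cC^1$ is the class of bounded Lipschitz functionals. We use the same norm
for functions on $\bbR$ or on a cube.

A \emph{tensor grid algorithm} $\cA$ is any measurable randomized procedure that
accesses $\varphi$ only through queries. A query names an index $\alpha$ and a
point $v\in E_\alpha$, returns $\varphi(v)$, and costs $W_\alpha$. The queries,
the decision to stop and the output $\cA(\varphi)$ may depend on a random seed and
on all earlier answers. Everything else is free, so the algorithm may know $Z$ and
sample exactly from $\pi$. Multilevel and multi-index methods on the spaces
$E_\alpha$ are of this kind, whatever sampler they use. The minimal error is
\[
e(W)=\inf_{\cA}\ \sup_{\norm{\varphi}_\kappa\le1}
\bbE\big[(\cA(\varphi)-\pi(\varphi))^2\big]^{1/2},
\]
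where the infimum is over the tensor grid algorithms whose expected cost is at
most $W$ whenever $\norm{\varphi}_\kappa\le1$.

\section{Randomized multi-index estimators and their limits}\label{sec:main}

\subsection{Original rMISMC estimator}

The method of \cite{lycl} draws $N/N_{\min}$ independent indices from a
distribution $p$ on $\bbZ_+^D$ with all $p_\alpha>0$. It lets $N_\alpha$ be
$N_{\min}$ times the number of draws equal to $\alpha$, and returns
\begin{equation}\label{eq:rmi}
\widehat F^{\rm rMI}(\zeta)=\sum_\alpha\frac{N_\alpha}{Np_\alpha}\,
F_\alpha^{N_\alpha}(\zeta).
\end{equation}
Given the counts, $F_\alpha^{N_\alpha}(\zeta)$ is an SMC estimate with mean
$\Delta f_\alpha(\zeta)$ and cost proportional to $N_\alpha W_\alpha$. We use no
other property of it. The variance condition in Assumption 3.2 of \cite{lycl}
reads
\begin{equation}\label{eq:V}
V_\alpha(\zeta):=\int\big(\Delta(L(x_\alpha)\zeta(x_\alpha))\big)^2\pi_0(dx)
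\le C(\zeta)\,2^{-\beta\cdot\alpha}. \tag{V}
\end{equation}
It is imposed for each bounded Lipschitz $\zeta$, and Theorem 3.4 there requires
$\beta_i>\gamma_i$ for all $i$.

\subsection{Antithetic version}

Fix $\alpha$ and let $A=\{i:\alpha_i>0\}$. For $S\subset A$, let $v_S$ be the sum
of the blocks $y_\nu$ with $\nu\le\alpha$ and $\{i\in A:\nu_i=\alpha_i\}=S$.
Writing $t^S=\prod_{i\in S}t_i$, put
\[
x_\alpha(t)=\sum_{S\subset A}t^Sv_S\in E_\alpha,\qquad t\in\{-1,0,1\}^A .
\]
So the finest frequency band in direction $i$ is kept, removed or reflected
according as $t_i$ is $1$, $0$ or $-1$. With $\iota(\pm1)=1/2$ and $\iota(0)=-1$,
the antithetic increment is
\begin{equation}\label{eq:Y}
Y_\alpha(\zeta)=\sum_{t\in\{-1,0,1\}^A}\Big(\prod_{i\in A}\iota(t_i)\Big)
L(x_\alpha(t))\,\zeta(x_\alpha(t)),\qquad x\sim\pi_0 .
\end{equation}
It costs at most $3^DW_\alpha$. Its size will be measured by
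\begin{equation}\label{eq:b}
b_\alpha=\min\Big\{\prod_{i=1}^Dh_i^{\vartheta_i}\ :\
\vartheta\in[0,2]^D,\ \sum_{i=1}^D\vartheta_i\le\kappa\Big\}.
\end{equation}
Let $\cI$ be $\bbZ_+^D$ or a subset containing $0$. Draw independent indices
$\alpha^1,\dots,\alpha^N$ from $p_\alpha\propto b_\alpha W_\alpha^{-1/2}$,
$\alpha\in\cI$. Using an independent prior sample for each index, set
\begin{equation}\label{eq:anti}
\widehat F_\cI(\zeta)=\frac1N\sum_{l=1}^N
\frac{Y_{\alpha^l}(\zeta)}{p_{\alpha^l}},\qquad
\widehat\varphi_\cI=\frac{\widehat F_\cI(\varphi)}
{\max\{\widehat F_\cI(1),Z_{\min}\}},
\end{equation}
where $0<Z_{\min}\le Z$. This is the ratio estimator of \cite{lycl} with the SMC
increments replaced by \eqref{eq:Y}. Sampling from the prior is enough to attain
the rates below. We make no claim about the size of the constants.

\subsection{Theoretical results}

We begin with the increments. The $\kappa$ derivatives of $\zeta$ can be divided
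among the directions in any way. A plain difference can use at most one of them
per direction, and an antithetic difference at most two.

\begin{prop}\label{prop:inc}
Under Assumption~\ref{ass:model}, let $\zeta\in\cC^\kappa$.
\begin{itemize}
\item[(i)] If $\vartheta\in[0,1]^D$ and $\sum_i\vartheta_i\le\kappa$, then
$V_\alpha(\zeta)\le C\norm{\zeta}_\kappa^2\prod_ih_i^{2\vartheta_i}$ for all
$\alpha$.
\item[(ii)] For all $\alpha$, $\bbE Y_\alpha(\zeta)=\Delta f_\alpha(\zeta)$ and
$\bbE[Y_\alpha(\zeta)^2]\le C\norm{\zeta}_\kappa^2\,b_\alpha^2$. Moreover
$\sum_\alpha\Delta f_\alpha(\zeta)$ converges absolutely to $f(\zeta)$.
\end{itemize}
\end{prop}
\begin{proof}
See Appendix~\ref{app:inc}.
\end{proof}

The complexity is governed by the $D+1$ numbers
\begin{equation}\label{eq:list}
\frac{\sigma}{\kappa},\quad\frac{\gamma_1}{2s_1},\quad\dots,\quad
\frac{\gamma_D}{2s_D}.
\end{equation}
Let $\lambda$ be their maximum. Let $\mu$ be the number of entries equal to
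$\lambda$, except that $\mu=D$ if all $D+1$ entries are equal. The next
proposition is the main step in the lower bounds. It provides functionals that
carry posterior mass but cannot be seen on cheap grids.

\begin{prop}\label{prop:hidden}
Under Assumption~\ref{ass:model}, there are a set $\cJ\subset\bbZ_+^D$ and
functionals $\zeta_\alpha:\sX\to[0,\infty)$, $\alpha\in\cJ$, with the following
properties.
\begin{itemize}
\item[(a)] For all $\epsilon\in[-1,1]^\cJ$, the series
$\varphi_\epsilon=\sum_{\alpha\in\cJ}\epsilon_\alpha\zeta_\alpha$ converges
absolutely at every point, and $\norm{\varphi_\epsilon}_\kappa\le1$.
\item[(b)] $\zeta_\alpha$ vanishes on $E_{\alpha'}$ unless $\alpha'\ge\alpha$.
\item[(c)] Both $f(\zeta_\alpha)$ and $f_\alpha(\zeta_\alpha)$ are at least
$cW_\alpha^{-1/\lambda}$.
\item[(d)] For all large $W$, at least $c(\log W)^{\mu-1}$ indices $\alpha\in\cJ$
satisfy $W<W_\alpha\le CW$.
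\end{itemize}
\end{prop}
\begin{proof}
See Appendix~\ref{app:hidden}.
\end{proof}

We can now state the main results.

\begin{theorem}\label{thm:complexity}
Under Assumption~\ref{ass:model}, the minimal error of tensor grid algorithms on
the unit ball of $\cC^\kappa$ satisfies the following for all large $W$.
\begin{itemize}
\item[(i)] If $\lambda>2$, then $e(W)\asymp W^{-1/\lambda}(\log W)^{\mu-1}$.
\item[(ii)] If $\lambda=2$, then
$cW^{-1/2}(\log W)^{\mu-1}\le e(W)\le CW^{-1/2}(\log W)^{\mu}$.
\item[(iii)] If $\lambda<2$, then $c_\delta W^{-1/2-\delta}\le e(W)\le CW^{-1/2}$
for every $\delta>0$.
\end{itemize}
The upper bounds are attained by $\widehat\varphi_\cI$, with
$\cI=\{\alpha:W_\alpha\le W\}$ in (i) and (ii), and $\cI=\bbZ_+^D$ in (iii).
\end{theorem}
\begin{proof}
See Appendix~\ref{app:complexity}.
\end{proof}

For estimators without discretization bias the boundary case can be decided as
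well. Note that $\lambda<2$ means that $\sigma<2\kappa$ and $\gamma_i<4s_i$ for
all $i$.

\begin{theorem}\label{thm:unbiased}
Let Assumption~\ref{ass:model} hold.
\begin{itemize}
\item[(i)] If $\lambda<2$ and $\cI=\bbZ_+^D$, then for every
$\varphi\in\cC^\kappa$ the estimator $\widehat F_\cI(\varphi)$ has mean
$f(\varphi)$, variance at most $C\norm{\varphi}_\kappa^2/N$ and expected cost at
most $CN$.
\item[(ii)] If $\lambda\ge2$, then no tensor grid algorithm has mean
$f(\varphi)$, finite variance and finite expected cost for every $\varphi$ with
$\norm{\varphi}_\kappa\le1$. This holds even though the variance and cost are not
required to be bounded uniformly in $\varphi$.
\item[(iii)] If $\lambda\ge2$, there is one $\varphi_*\in\cC^\kappa$ such that,
for every $p$, $N$ and $N_{\min}$, the estimator
$\widehat F^{\rm rMI}(\varphi_*)$ has infinite second moment or infinite expected
cost. For this $\varphi_*$, condition \eqref{eq:V} fails whenever
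$\beta_i>\gamma_i$ for all $i$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:unbiased}.
\end{proof}

Since an algorithm may know $Z$, part (ii) applies equally to unbiased estimation
of $\pi(\varphi)$. Table~\ref{tab} summarizes the conditions.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
 & Condition & If $s_i=r/2$, $\gamma_i=1$\\
\hline
Plain increments (sufficient) & $\sigma<2\kappa$, $\gamma_i<2s_i$
 & $r>\max\{D/\kappa,1\}$\\
\hline
Antithetic increments (sufficient) & $\sigma<2\kappa$, $\gamma_i<4s_i$
 & $r>\max\{D/\kappa,1/2\}$\\
\hline
Any algorithm (necessary) & $\sigma<2\kappa$, $\gamma_i<4s_i$
 & $r>\max\{D/\kappa,1/2\}$\\
\hline
\end{tabular}
\caption{Conditions for unbiased tensor grid estimation on $\cC^\kappa$ with
finite variance and finite expected cost. The first row follows from
Proposition~\ref{prop:inc}(i) with $\vartheta_i$ slightly above
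$\gamma_i/(2s_i)$.}
\label{tab}
\end{table}

The functional $\varphi_*$ depends on infinitely many coordinates of a Gaussian
field. The last theorem shows that neither feature is needed for the variance
assumption to force $\sigma\le2\kappa$. It does not use
Assumption~\ref{ass:model}. For instance, $u$ may be a point value of the solution
of a differential equation and $u_\alpha$ its numerical approximation.

\begin{theorem}\label{thm:general}
On a probability space with measure $\pi_0$, let $L_\alpha\in L^2(\pi_0)$ and
$u_\alpha$ be real random variables. Suppose that
$(L_\alpha,u_\alpha)\to(L,u)$ in probability as $\min_i\alpha_i\to\infty$, with
$L>0$ almost surely. Suppose also that, for some $\eta,s_1,\dots,s_D>0$,
\begin{equation}\label{eq:nondeg}
\pi_0\big(|u-u_\alpha|\le t\max_i2^{-s_i\alpha_i}\big)\le Ct^\eta
\qquad\text{for all }\alpha\text{ and all }t>0 .
\end{equation}
If
$\sup_\alpha W_\alpha\int(\Delta(L_\alpha g(u_\alpha)))^2d\pi_0<\infty$
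for each $g\in\cC^\kappa(\bbR)$, then $\sum_i\gamma_i/s_i\le2\kappa$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:general}.
\end{proof}

Condition \eqref{eq:nondeg} says that the orders $s_i$ do not understate the
accuracy of $u_\alpha$. It holds if $|u-u_\alpha|\ge c\max_i2^{-s_i\alpha_i}$
almost surely. By \eqref{eq:block}, it also holds with $\eta=1$ for a point value
$u=x(z_0)$ in the log Gaussian models. The last hypothesis of the theorem follows
from \eqref{eq:V} with $\beta_i\ge\gamma_i$, even if $\beta$ depends on $g$.

\section{Examples}\label{sec:examples}

\subsection{Verification of the variance and cost rates}\label{sec:verify}

If $\kappa\ge D$, Proposition~\ref{prop:inc} gives \eqref{eq:V} with
$\beta_i=2s_i$ for both models. For LGC this rate was checked numerically in
\cite{lycl}. Our proof uses only that $\Psi$ is smooth and that each of its
derivatives is bounded by a multiple of a power of $v+1/v$. It therefore applies
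to $v\Psi(v)$ too. So the upper bounds cover the total intensity
$\int_\Omega e^x$ estimated in \cite{lycl}, with $\kappa$ arbitrarily large.

Likelihood evaluations are free in our cost model, which strengthens the lower
bounds. If all $\gamma_i>1$, they can also be charged for in the upper bounds.
Fix $\delta>0$ and an integer $k\ge2\max_is_i/\delta$. Define $L_\alpha$ by
replacing the integral in \eqref{eq:lik} with a tensor product of composite Gauss
rules, exact to degree $k-1$, with $\lceil2^{\alpha_i+\delta|\alpha|}\rceil$ cells
in direction $i$. For $j\ge1$, the derivative $\partial_i^jx_\alpha(z)$ is a
centered Gaussian variable with standard deviation at most $C2^{j\alpha_i}$.
Hence $\partial_i^ke^{x_\alpha(z)}$ is $\cO(2^{k\alpha_i})$ in $L^q(\pi_0)$ for
every finite $q$, uniformly in $z$. The Peano kernel formula, applied in one
direction at a time, then bounds the quadrature error by
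$C2^{-k\delta|\alpha|}$ in $L^q(\pi_0)$. The weights are positive, so by Jensen's
inequality the integral, its approximation and their reciprocals have bounded
moments of all orders. By the mean value theorem and H\"older's inequality,
\[
\norm{L_\alpha(x_\alpha)-L(x_\alpha)}_{L^2(\pi_0)}
\le C2^{-k\delta|\alpha|}\le Cb_\alpha .
\]
At the point $x_\alpha(t)$ in \eqref{eq:Y}, use the rule with index
$\alpha-\sum_{i:t_i=0}e_i$. Proposition~\ref{prop:inc} then remains true with
$f_\alpha$ defined from $L_\alpha$. The nodes lie on a bounded number of shifted
uniform grids, so the fast Fourier transform evaluates $L_\alpha$ in
$\cO((1+|\alpha|)2^{(1+D\delta)|\alpha|})$ operations. This is $\cO(W_\alpha)$ for
small $\delta$.

In particular, when $s_i=r/2$, the posterior mean of the total intensity can be
estimated at canonical cost and without discretization bias for every $r>1/2$, in
every dimension. The rates $\beta_i=r$ used in \cite{lycl} require $r>1$.

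\subsection{Lipschitz functionals}

For $\kappa=1$ we have $\lambda=\sigma$ and $\mu=1$. If $\sigma>2$,
Theorem~\ref{thm:complexity} shows that the optimal cost is of order
MSE$^{-\sigma/2}$. This order is already attained by MLMC along the indices
$\alpha_i=\lceil\ell/s_i\rceil$. Indeed, by \eqref{eq:G} below, consecutive levels
differ by $\cO(2^{-\ell})$ in $L^2(\pi_0)$. Level $\ell$ costs
$\cO(2^{\sigma\ell})$, so the multilevel complexity theorem \cite{giles} gives
error $\varepsilon$ at cost $\cO(\varepsilon^{-\sigma})$.

For the prior of \cite{lycl}, with $D=2$ and $s_i=0.8$, take $\gamma_i=1$. Then
$\sigma=5/2$, and the optimal cost on bounded Lipschitz functionals is of order
MSE$^{-5/4}$. Up to an arbitrarily small increase of the exponent, this is the
multilevel complexity reported in \cite{lwyj}. Unbiased estimation at canonical
cost on $\cC^\kappa$ is possible exactly when $\kappa>5/4$.

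\subsection{A clipped point value}

Condition \eqref{eq:V} can also fail for an elementary quantity. Let
$\varphi(x)=g(x(z_0))$, where $g(v)=\min\{\max\{v,0\},1\}$. Take
$\alpha_i=\lceil\ell/s_i\rceil$ with $\ell$ large, and put
$h_*=\min_ih_i\asymp2^{-\ell}$ and $w_S=v_S/h^S$. The $w_S(z_0)$ are independent
Gaussian variables with bounded means and variances $\asymp1$. So the event
\[
w_{\{i\}}(z_0)\in[1,2]\ \text{ for all }i,\qquad
|w_S(z_0)|\le1\ \text{ for }|S|\ge2,\qquad
x_\alpha(z_0)\in[h_*/4,h_*/2]
\]
has probability at least $ch_*$. On this event, each of the other $2^D-1$ point
values in the mixed difference is at most $h_*/2-h_*+Ch_*^2<0$. The mixed
difference is therefore at least $L(x_\alpha)h_*/4$.

Given values of the $w_S(z_0)$ in this event, each $x_\alpha(z)$ is Gaussian with
bounded mean and variance. Since
$\log L(x)\ge\sum_jx(z_j)-(n+1)\int_\Omega e^x$, Jensen's inequality bounds the
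conditional mean of $L(x_\alpha)^2$ below by $c$. Hence
\[
W_\alpha V_\alpha(\varphi)\ge c\,2^{(\sigma-3)\ell},
\]
and \eqref{eq:V} cannot hold with all $\beta_i>\gamma_i$ when $\sigma\ge3$. With
$r=1.6$ and $\gamma_i\ge1$, this happens in every dimension $D\ge3$.

\subsection{Scope of the lower bounds}

The lower bounds in Theorems~\ref{thm:complexity} and \ref{thm:unbiased}(ii)
concern a quantity of interest that is available only as a routine on tensor
grids. They do not apply to methods that exploit its structure, for example by
combining scalar outputs across grids before applying a nonlinearity; see
\cite{rw} for MLMC built on such combinations. Nor do they apply if $\varphi$ can
be evaluated cheaply on sparse grid spaces, as the model of \cite{cdmr} allows.
For biased algorithms at $\lambda=2$, our bounds differ by one factor $\log W$.

\appendix

\section{Proofs}\label{app}

\subsection{Proof relating to Proposition~\ref{prop:inc}}\label{app:inc}

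Fix $\alpha$ and put $w_S=v_S/h^S$ for $S\subset A$. By \eqref{eq:block}, each
$w_S(z)$ is Gaussian, with mean and variance bounded uniformly in $\alpha$ and
$z$. For $t\in[-1,1]^A$ define
\[
X(t)=\sum_{S\subset A}t^Sw_S,\qquad G(t)=L(X(t))\,\zeta(X(t)).
\]
Then $x_\alpha(t)=X((h_it_i)_{i\in A})$.

\medskip\noindent\emph{Step 1: smoothness of $G$.} We show that
\begin{equation}\label{eq:G}
\bbE\norm{G}_\kappa^2\le C\norm{\zeta}_\kappa^2 .
\end{equation}
Let $\bar w(z)=\sum_S|w_S(z)|$. The polynomial $t\mapsto X(t)(z)$ and all its
partial derivatives are bounded by $\bar w(z)$ on the cube. The chain rule gives
$\norm{\zeta\circ X}_\kappa\le C\norm{\zeta}_\kappa(1+\norm{\bar w})^K$. It also
shows that the $t$-derivatives of $e^{X(t)(z)}$ up to order $K$ are bounded by
$Ce^{2\bar w(z)}$. Put
\[
\Xi=\int_\Omega e^{2\bar w(z)}dz+\sum_{j=1}^ne^{2\bar w(z_j)}\ge1,\qquad
I(t)=\int_\Omega e^{X(t)(z)}dz .
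\]
We have $I\le\Xi$, and $1/I\le\int_\Omega e^{-X(t)}\le\Xi$ by Jensen's inequality.
Since $|\Psi^{(k)}(v)|\le C(v+1/v)^C$ for $k\le K$, all derivatives of $L\circ X$
up to order $K$ are bounded by $C\Xi^C$. The product rule now gives
\[
\norm{G}_\kappa\le C\norm{\zeta}_\kappa(1+\norm{\bar w})^K\,\Xi^C .
\]
For each $q$, $\sup_{\alpha,z}\bbE e^{q\bar w(z)}<\infty$. By Jensen's inequality
and Fubini's theorem, every moment of $\norm{\bar w}$ and of $\Xi$ is bounded
uniformly in $\alpha$. This proves \eqref{eq:G}.

\medskip\noindent\emph{Step 2: differences of $G$.} For a function $g$ of $t_i$,
let
\[
T_i^{(1)}g=g(h_i)-g(0),\qquad
T_i^{(2)}g=\tfrac12g(h_i)+\tfrac12g(-h_i)-g(0).
\]
The plain and antithetic increments are $(\bigotimes_{i\in A}T_i^{(m)})G$ with
$m=1$ and $m=2$ respectively. We claim that
\begin{equation}\label{eq:diff}
\Big|\Big(\bigotimes_{i\in A}T_i^{(m)}\Big)G\Big|
\le C\norm{G}_\kappa\prod_{i\in A}h_i^{\vartheta_i}
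\qquad\text{if }\vartheta\in[0,m]^A,\ \sum_i\vartheta_i\le\kappa .
\end{equation}
The logarithm of the product is linear in $\vartheta$, so it is enough to treat
the vertices of this polytope. A vertex has at most one non-integer coordinate.
The case $\vartheta=0$ is trivial. Otherwise choose $i_0$ with
$\vartheta_{i_0}>0$, taking the non-integer coordinate if there is one. Put
$j_{i_0}=\lceil\vartheta_{i_0}\rceil-1$, $j_i=\vartheta_i$ for $i\ne i_0$, and
$\eta=\vartheta_{i_0}-j_{i_0}\in(0,1]$. Since $|j|+\eta\le\kappa$, the derivative
$\partial^jG$ exists and is $\eta$-H\"older with constant $C\norm{G}_\kappa$.

The operator $T_i^{(m)}$ annihilates polynomials of degree less than $m$, and
$j_i\le m$. Taylor's formula with integral remainder therefore gives
$T_i^{(m)}g=\int g^{(j_i)}d\omega_i$, where $\omega_i$ is a signed measure on
$[-h_i,h_i]$ of total variation at most $2h_i^{j_i}$. Because $j_{i_0}<m$, taking
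$g(t)=t^{j_{i_0}}$ shows that $\omega_{i_0}$ has total mass zero. The difference
in \eqref{eq:diff} equals $\int\partial^jG\,d(\bigotimes_i\omega_i)$, and we may
subtract from the integrand its value at $t_{i_0}=0$. The new integrand is at most
$C\norm{G}_\kappa h_{i_0}^\eta$ in absolute value, which proves \eqref{eq:diff}.
Since $h_i=1$ for $i\notin A$, \eqref{eq:G} and \eqref{eq:diff} give both second
moment bounds.

\medskip\noindent\emph{Step 3: means.} The blocks are independent, and those with
$\nu\ne0$ are symmetric. The block $y_0$ belongs to $v_\emptyset$ and is never
reflected. So $x_\alpha(t)$ has the law of $x_{\alpha'}$ with
$\alpha'=\alpha-\sum_{i:t_i=0}e_i$, and
$\bbE Y_\alpha(\zeta)=\Delta f_\alpha(\zeta)$ follows.

Taking $\vartheta_i=\min\{2,\kappa/D\}$ in \eqref{eq:b} shows that
$\sum_\alpha b_\alpha<\infty$, so $\sum_\alpha\Delta f_\alpha(\zeta)$ converges
absolutely. Its partial sum over $\{\alpha'\le\alpha\}$ is $f_\alpha(\zeta)$. As
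$\min_i\alpha_i\to\infty$, the variables $L(x_\alpha)\zeta(x_\alpha)$ converge
almost surely to $L(x)\zeta(x)$, and by \eqref{eq:G} they are bounded in
$L^2(\pi_0)$. Hence $f_\alpha(\zeta)\to f(\zeta)$. \qed

\subsection{Proof relating to Proposition~\ref{prop:hidden}}\label{app:hidden}

Put $\theta_i=\gamma_i/(\lambda s_i)$ and $M=\{i:\theta_i=2\}$. By the definition
of $\lambda$,
\begin{equation}\label{eq:theta}
0<\theta_i\le2,\qquad\sum_i\theta_i\le\kappa,\qquad
W_\alpha^{-1/\lambda}=\prod_ih_i^{\theta_i}.
\end{equation}
Exactly one of the following cases occurs.
\begin{itemize}
\item[] \emph{Case I.} $\sum_i\theta_i<\kappa$ or $|M|=D$. Then $\mu=|M|\ge1$.
\item[] \emph{Case II.} $\sum_i\theta_i=\kappa$ and $|M|<D$. Then $\mu=|M|+1$ and
$\kappa>2|M|$.
\end{itemize}
It is enough to prove (a) with a constant $C$ in place of $1$, and then rescale.

For $j\ge1$, let $\Pi_{i,j}$ be the orthogonal projection $x\mapsto y_{je_i}$, and
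let $q_{i,j}(x)=\norm{\Pi_{i,j}x}^2$. Under $\pi_0$, the variable
$4^{s_ij}q_{i,j}$ lies between two constant multiples of an average of at least
$2^j$ independent $\chi_1^2$ variables. By Chebyshev's inequality and the
Borel--Cantelli lemma, these averages tend to $1$ almost surely. Also
$\inf_\alpha L(x_\alpha)>0$ almost surely, because
$\sup_\alpha\norm{x_\alpha}_\infty<\infty$. So for $B$ large enough, the set
$\sX_0$ of continuous $x$ that satisfy
\[
\norm{x}^2\le B,\qquad B^{-1}\le4^{s_ij}q_{i,j}(x)\le B,\qquad
\min\{L(x),L(x_\alpha)\}\ge B^{-1}
\]
for all $i,j,\alpha$ has positive prior probability. To prove (c) it suffices to
show that
\begin{equation}\label{eq:onX0}
\zeta_\alpha(x)=\zeta_\alpha(x_\alpha)\ge cW_\alpha^{-1/\lambda}
\qquad\text{for }x\in\sX_0 .
\end{equation}
We shall use the following consequence of orthogonality and the Cauchy--Schwarz
inequality. For coefficients $|\epsilon_j|\le1$, the $2|M|$-linear form
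\begin{equation}\label{eq:form}
(u_i,u_i')_{i\in M}\ \longmapsto\ \sum_{j\in\{1,2,\dots\}^M}\epsilon_j
\prod_{i\in M}\langle\Pi_{i,j_i}u_i,\Pi_{i,j_i}u_i'\rangle
\end{equation}
converges absolutely and has norm at most $1$. Fix a smooth
$\chi:\bbR\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$.

\medskip\noindent\emph{Case I.} Let $\cJ$ consist of the $\alpha$ with
$\alpha_i\ge1$ for $i\in M$ and $\alpha_i=0$ for $i\notin M$, and set
\[
\zeta_\alpha(x)=\chi(\norm{x}^2/B)\prod_{i\in M}q_{i,\alpha_i}(x).
\]
By \eqref{eq:form}, $\varphi_\epsilon$ is a smooth cutoff with bounded support
times a polynomial of norm at most $1$. Its derivatives up to order $K$ are
bounded uniformly in $\epsilon$, which gives (a). If $\alpha_i'<\alpha_i$, then
$i\in M$ and $q_{i,\alpha_i}$ vanishes on $E_{\alpha'}$, which gives (b). On
$\sX_0$ the cutoff equals $1$ at $x$ and at $x_\alpha$, and the product is at
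least $B^{-|M|}\prod_{i\in M}h_i^2$. By \eqref{eq:theta}, this is \eqref{eq:onX0}.
For (d), choose $|M|-1$ of the coordinates in $M$ freely between $1$ and
$c\log W$, with $c$ small. Then increase the last one until $W_\alpha$ first
exceeds $W$.

\medskip\noindent\emph{Case II: construction.} Let $a=\max\{3,s_1,\dots,s_D\}$.
For $\ell\ge1$ put
\[
\tau_\ell=2^{-a\ell},\qquad j_i(\ell)=\lceil a\ell/s_i\rceil,\qquad
Q_{i,\ell}(x)=\tau_\ell^{-2}\sum_{j\ge j_i(\ell)}q_{i,j}(x).
\]
Each $j_i$ is strictly increasing, and
$2^{-s_i}\tau_\ell\le2^{-s_ij_i(\ell)}\le\tau_\ell$. Let $\cJ$ be the union of the
sets
\[
\cJ_\ell=\{\alpha:\ \alpha_i\ge j_i(\ell)\text{ for }i\in M,\ \
\alpha_i=j_i(\ell)\text{ for }i\notin M\},
\]
which are disjoint because $|M|<D$. By the definition of $\sX_0$, there is
$B'\ge1$ such that
\begin{equation}\label{eq:Q}
Q_{i,l}(x),\ Q_{i,l}(x_\alpha)\in[1/B',B']\qquad
\text{for all }i,\ x\in\sX_0,\ \alpha\in\cJ_\ell,\ 1\le l\le\ell .
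\end{equation}
Choose a smooth $\psi:\bbR\to[0,2]$ that equals $0$ on $[1/B',B']$ and $2$ outside
$[1/(2B'),2B']$. Define
\[
U_\ell=\sum_{l=1}^\ell4^{\ell-l}\sum_{i=1}^D\psi(Q_{i,l}),\qquad
\zeta_\alpha=\tau_\ell^\kappa\,\chi(U_\ell)
\prod_{i\in M}\big(\tau_\ell^{-2}q_{i,\alpha_i}\big)
\quad\text{for }\alpha\in\cJ_\ell .
\]
The weights $4^{\ell-l}$ ensure that $U_{\ell+1}\ge4U_\ell$. Consequently
\begin{equation}\label{eq:disjoint}
\text{for each }x\in\sX,\text{ at most one }\ell\text{ has }U_\ell(x)\in[1,2].
\end{equation}

\medskip\noindent\emph{Case II: properties (b), (c) and (d).} Let
$\alpha\in\cJ_\ell$ and $x\in E_{\alpha'}$, with $\alpha_i'<\alpha_i$ for some
$i$. If $i\in M$, then $q_{i,\alpha_i}(x)=0$. If $i\notin M$, then
$Q_{i,\ell}(x)=0$, so $U_\ell(x)\ge2$. Either way $\zeta_\alpha(x)=0$, which is
(b).

For $x\in\sX_0$, \eqref{eq:Q} gives $U_\ell(x)=U_\ell(x_\alpha)=0$. Hence
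\[
\zeta_\alpha(x)=\zeta_\alpha(x_\alpha)
\ge B^{-|M|}\tau_\ell^{\kappa-2|M|}\prod_{i\in M}h_i^2
\ge B^{-|M|}\prod_{i=1}^Dh_i^{\theta_i},
\]
because $\kappa-2|M|=\sum_{i\notin M}\theta_i$ and $h_i\le\tau_\ell$. This is
\eqref{eq:onX0}.

For (d), choose the $|M|$ offsets $\alpha_i-j_i(\ell)$, $i\in M$, freely between
$0$ and $c\log W$, with $c$ small. Then increase $\ell$ until $W_\alpha$ first
exceeds $W$. Each step multiplies $W_\alpha$ by a bounded factor, and different
offsets give different indices.

\medskip\noindent\emph{Case II: property (a).} The map
$v\mapsto\psi(\norm{v}^2)$ has bounded derivatives of each order on $\sX$. The
function $\psi(Q_{i,l})$ is this map composed with $\tau_l^{-1}$ times an
orthogonal projection. As $a\ge3$, for $1\le k\le K$ we get
\[
\norm{\nabla^kU_\ell}\le C\sum_{l=1}^\ell4^{\ell-l}2^{akl}\le C\tau_\ell^{-k}.
\]
The chain rule then gives $\norm{\nabla^k\chi(U_\ell)}\le C\tau_\ell^{-k}$ for
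$0\le k\le K$. Write
\[
g_\ell=\sum_{\alpha\in\cJ_\ell}\epsilon_\alpha\zeta_\alpha
=\tau_\ell^\kappa\,\chi(U_\ell)\,P_\ell .
\]
Here $P_\ell(x)$ is a form of type \eqref{eq:form} evaluated at
$u_i=u_i'=\tau_\ell^{-1}\sum_{j\ge j_i(\ell)}\Pi_{i,j}x$. It is a polynomial of
degree at most $2|M|$, and a constant in $[-1,1]$ if $M$ is empty. On the support
of $\chi(U_\ell)$ we have $\norm{u_i}^2=Q_{i,\ell}(x)\le2B'$, so
$\norm{\nabla^kP_\ell}\le C\tau_\ell^{-k}$ there. Therefore
\begin{equation}\label{eq:g}
\sup_x\norm{\nabla^kg_\ell(x)}\le C\tau_\ell^{\kappa-k},\qquad0\le k\le K .
\end{equation}
It follows that $\varphi_\epsilon=\sum_\ell g_\ell$ converges uniformly, together
with its derivatives up to order $K-1$, and that these are bounded by $C$. Taking
$\epsilon\equiv1$ gives absolute convergence.

It remains to bound the H\"older seminorm of $\nabla^{K-1}\varphi_\epsilon$ with
exponent $\eta=\kappa-K+1$. If $\eta<1$, then \eqref{eq:g} gives
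\[
\norm{\nabla^{K-1}\varphi_\epsilon(x)-\nabla^{K-1}\varphi_\epsilon(x')}
\le C\sum_\ell\min\{\tau_\ell^\eta,\ \tau_\ell^{\eta-1}\norm{x-x'}\}
\le C\norm{x-x'}^\eta .
\]
If $\eta=1$, then $K=\kappa>2|M|$. Near a point $x$ with
$U_\ell(x)\notin[1,2]$, the function $g_\ell$ is either zero or a polynomial of
degree less than $K$, so $\nabla^Kg_\ell(x)=0$. By \eqref{eq:disjoint} and
\eqref{eq:g}, $\sum_\ell\norm{\nabla^Kg_\ell(x)}\le C$ for every $x$. The partial
sums of $\sum_\ell\nabla^{K-1}g_\ell$ are thus Lipschitz with a common constant,
and so is their limit. \qed

\subsection{Proof relating to Theorem~\ref{thm:complexity}}\label{app:complexity}

\noindent\emph{Step 1: a counting estimate.} We show that, for integers $j\ge0$,
\begin{equation}\label{eq:shell}
\sum_{\alpha:\ j\le\gamma\cdot\alpha<j+1}b_\alpha
\le C2^{-j/\lambda}(1+j)^{\mu-1}.
\end{equation}
We use the two cases of Appendix~\ref{app:hidden}. By \eqref{eq:theta}, $\theta$
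is admissible in \eqref{eq:b}. Let $\delta>0$ be small.

In Case I we may add $\delta$ to every $\theta_i$ with $i\notin M$. This gives
$b_\alpha\le W_\alpha^{-1/\lambda}\prod_{i\notin M}h_i^\delta$. When the
coordinates outside $M$ are fixed, the sum in \eqref{eq:shell} has at most
$C(1+j)^{|M|-1}$ terms. Summing over those coordinates proves \eqref{eq:shell}.

In Case II we may move weight $\delta$ from any coordinate outside $M$ to any
other coordinate outside $M$. Fixing $i_0\notin M$, we obtain
\[
b_\alpha\le W_\alpha^{-1/\lambda}\,
2^{-\delta\max_{i\notin M}|s_i\alpha_i-s_{i_0}\alpha_{i_0}|}.
\]
For $i\notin M\cup\{i_0\}$, write
$\alpha_i=\lfloor s_{i_0}\alpha_{i_0}/s_i\rfloor+d_i$ with $d_i\in\bbZ$. The last
factor is then at most $C2^{-c\sum_i|d_i|}$. For fixed $d$, there are at most
$C(1+j)^{|M|}$ choices of the coordinates in $M$. Each leaves a bounded number of
choices of $\alpha_{i_0}$, since $\gamma\cdot\alpha$ increases by at least
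$\gamma_{i_0}$ when $\alpha_{i_0}$ increases by one. Summing over $d$ proves
\eqref{eq:shell}.

\medskip\noindent\emph{Step 2: upper bounds.} Let
$\Sigma=\sum_{\alpha\in\cI}b_\alpha W_\alpha^{1/2}$. The normalizing constant
$\sum_{\alpha\in\cI}b_\alpha W_\alpha^{-1/2}$ of $p$ lies in $[1,C]$. So the
expected cost of \eqref{eq:anti} is at most $3^DN\Sigma$, and
Proposition~\ref{prop:inc} gives
\begin{equation}\label{eq:bv}
\operatorname{Var}\widehat F_\cI(\zeta)
\le\frac{C\norm{\zeta}_\kappa^2\,\Sigma}{N},\qquad
|\bbE\widehat F_\cI(\zeta)-f(\zeta)|
\le C\norm{\zeta}_\kappa\sum_{\alpha\notin\cI}b_\alpha .
\end{equation}
For the sets $\cI$ in the theorem, \eqref{eq:shell} yields
\[
\Sigma\le
\begin{cases}
CW^{1/2-1/\lambda}(\log W)^{\mu-1}, & \lambda>2,\\
C(\log W)^{\mu}, & \lambda=2,\\
C, & \lambda<2.
\end{cases}
\]
The sum $\sum_{\alpha\notin\cI}b_\alpha$ is at most
$CW^{-1/\lambda}(\log W)^{\mu-1}$ if $\lambda\ge2$, and is zero if $\lambda<2$.
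Take $N=\lfloor W/(3^D\Sigma)\rfloor$, which is positive for large $W$. The
expected cost is then at most $W$, and the standard deviation in \eqref{eq:bv} is
at most $C\norm{\zeta}_\kappa\Sigma W^{-1/2}$. Finally, since $Z_{\min}\le Z$,
\[
|\widehat\varphi_\cI-\pi(\varphi)|\le Z_{\min}^{-1}
\big(|\widehat F_\cI(\varphi)-f(\varphi)|
+|\pi(\varphi)|\,|\widehat F_\cI(1)-Z|\big).
\]
This proves the three upper bounds.

\medskip\noindent\emph{Step 3: lower bounds in (i) and (ii).} Let $\cA$ have
expected cost at most $W$ on the unit ball. Let $\varphi$ be the sum of the
$\zeta_\alpha$ with $\alpha\in\cJ$ and $W_\alpha>2W$. By
Proposition~\ref{prop:hidden}, $\norm{\varphi}_\kappa\le1$, the functional
$\varphi$ vanishes on every $E_{\alpha'}$ with $W_{\alpha'}\le2W$, and
\[
\pi(\varphi)\ge cW^{-1/\lambda}(\log W)^{\mu-1}.
\]
By Markov's inequality, the run of $\cA$ on the zero functional costs at most $2W$
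with probability at least $1/2$. For such a seed, the runs on $\varphi$ and
$-\varphi$ make the same queries, receive only zeros and return the same value
$v$. Since $(v-\pi(\varphi))^2+(v+\pi(\varphi))^2\ge2\pi(\varphi)^2$, the mean
squared error on one of $\pm\varphi$ is at least $\pi(\varphi)^2/2$.

\medskip\noindent\emph{Step 4: lower bound in (iii).} We use a lemma of Bakhvalov
and Novak \cite{novak}, in the form of \cite[Proposition 1]{dmr}. Suppose that at
least $4m$ functionals $\phi_l$ have disjoint supports, and that all sums
$\sum_l\pm\phi_l$ belong to the class. Then every randomized algorithm that uses
at most $m$ evaluations on average has worst-case error at least
$\frac14m^{1/2}\min_l\pi(\phi_l)$. Each query costs at least $1$, so we can take
$m=\lceil W\rceil$.

Fix $d$ real Fourier coordinates with nonzero frequencies. Their joint posterior
density is positive almost everywhere. So it is at least some $c>0$ on $[0,1]^d$
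outside a set of volume less than $2^{-d-2}$. Divide $[0,1]^d$ into $k^d$ equal
cubes, where $k=\lceil(8m)^{1/d}\rceil$, and call the concentric cube of half the
side length the core of a cube. For at least half of the cubes, the density is at
least $c$ on at least half of the core. Inside each such cube place a rescaled
copy of a fixed smooth nonnegative bump, equal to $c'k^{-\kappa}$ on the core.
For small $c'>0$ all signed sums have norm at most $1$, and each bump has
posterior mean at least $ck^{-\kappa-d}$. Hence $e(W)\ge c_dW^{-1/2-\kappa/d}$,
and $d$ is arbitrary. \qed

\subsection{Proof relating to Theorem~\ref{thm:unbiased}}\label{app:unbiased}

(i) This is Step 2 of Appendix~\ref{app:complexity} with $\cI=\bbZ_+^D$, where
$\Sigma<\infty$.

\medskip\noindent(ii) Suppose that such an algorithm $\cA$ exists. Give
$\{0,1\}^\cJ$ the product topology. For a fixed seed, let $H(\epsilon)$ be the cost
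of the run on $\varphi_\epsilon$ plus the square of its output, with
$H(\epsilon)=\infty$ if the run does not stop. By
Proposition~\ref{prop:hidden}(b), the answer to a query depends on finitely many
coordinates of $\epsilon$. So if the run stops, $H$ is constant near $\epsilon$.
If it does not stop, then for each $k$ all nearby runs make at least $k$ queries,
and hence have $H\ge k$. Thus $H$ is lower semicontinuous, and by Fatou's lemma so
is $\bbE H$.

By assumption $\bbE H$ is finite everywhere, so the closed sets
$\{\bbE H\le R\}$, $R=1,2,\dots$, cover $\{0,1\}^\cJ$. By Baire's theorem one of
them contains a cylinder, defined by fixing the coordinates in a finite set
$\cJ'$. Let $\epsilon$ be the point of this cylinder that vanishes outside
$\cJ'$. For $\alpha\in\cJ\setminus\cJ'$, the outputs on $\varphi_\epsilon$ and on
$\varphi_\epsilon+\zeta_\alpha$ both have second moment at most $R$.

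Let $\Gamma$ be the cost of the run on $\varphi_\epsilon$. If $\Gamma<W_\alpha$,
this run makes no query with index $\alpha'\ge\alpha$, and the two runs coincide.
By unbiasedness and the Cauchy--Schwarz inequality,
\[
f(\zeta_\alpha)
=\bbE\big[(\cA(\varphi_\epsilon+\zeta_\alpha)-\cA(\varphi_\epsilon))
1_{\{\Gamma\ge W_\alpha\}}\big]
\le2\sqrt{R\,\bbP(\Gamma\ge W_\alpha)} .
\]
Since $\bbE\Gamma<\infty$, the right side is $o(W_\alpha^{-1/2})$ as
$W_\alpha\to\infty$. This contradicts Proposition~\ref{prop:hidden}(c), because
$\cJ$ is infinite and $\lambda\ge2$.

\medskip\noindent(iii) By Proposition~\ref{prop:hidden}(b), for $\alpha\in\cJ$,
\[
\Delta f_\alpha(\varphi_\epsilon)=\epsilon_\alpha f_\alpha(\zeta_\alpha)
+\sum_{\alpha'\in\cJ,\ \alpha'\le\alpha,\ \alpha'\ne\alpha}
\epsilon_{\alpha'}\,\Delta f_\alpha(\zeta_{\alpha'}).
\]
By induction on $|\alpha|$, choose $\epsilon_\alpha\in\{-1,1\}$ to have the sign
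of the last sum, with either choice if that sum is zero. Let $\varphi_*$ be the
resulting functional. Then
\begin{equation}\label{eq:star}
|\Delta f_\alpha(\varphi_*)|\ge f_\alpha(\zeta_\alpha)\ge cW_\alpha^{-1/2}
\qquad\text{for all }\alpha\in\cJ .
\end{equation}
Given the counts, the conditional mean of \eqref{eq:rmi} is an average of
independent copies of $\Delta f_\alpha(\varphi_*)/p_\alpha$ with $\alpha\sim p$. A
finite second moment therefore requires
$\sum_\alpha(\Delta f_\alpha(\varphi_*))^2/p_\alpha<\infty$. A finite expected
cost requires $\sum_\alpha p_\alpha W_\alpha<\infty$. If both held, the
Cauchy--Schwarz inequality would give
$\sum_\alpha|\Delta f_\alpha(\varphi_*)|W_\alpha^{1/2}<\infty$, contrary to
\eqref{eq:star}. Finally,
$W_\alpha V_\alpha(\varphi_*)\ge W_\alpha(\Delta f_\alpha(\varphi_*))^2\ge c$ on
the infinite set $\cJ$, which rules out \eqref{eq:V} with all $\beta_i>\gamma_i$.
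\qed

\subsection{Proof relating to Theorem~\ref{thm:general}}\label{app:general}

The maps $g\mapsto W_\alpha^{1/2}\Delta(L_\alpha g(u_\alpha))$ are bounded linear
operators from the Banach space $\cC^\kappa(\bbR)$ to $L^2(\pi_0)$. By hypothesis
they are bounded at each $g$, so their norms are uniformly bounded. Hence
$\sum_\alpha\Delta(L_\alpha g(u_\alpha))$ converges absolutely in $L^2(\pi_0)$.
Summing over boxes identifies the limit as $Lg(u)$. For $W\ge2$, the remainder
\[
R_W(g)=Lg(u)-\sum_{W_\alpha\le W}\Delta(L_\alpha g(u_\alpha))
\]
therefore satisfies
\begin{equation}\label{eq:rem}
\norm{R_W(g)}_{L^2(\pi_0)}
\le C\norm{g}_\kappa\sum_{W_\alpha>W}W_\alpha^{-1/2}
\le C\norm{g}_\kappa W^{-1/2}(\log W)^{D-1}.
\end{equation}

Since $W_\alpha=\prod_ih_i^{-\gamma_i/s_i}\ge(\max_ih_i)^{-\sigma}$, every index
with $W_\alpha\le W$ has $\max_ih_i\ge W^{-1/\sigma}$. There are at most
$C(\log W)^D$ such indices. Put $\tau=cW^{-1/\sigma}(\log W)^{-D/\eta}$ with $c$
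small. By \eqref{eq:nondeg} and a union bound, the event
\[
\mathcal E=\{|u-u_\alpha|>2\tau\text{ whenever }W_\alpha\le W\}
\]
has probability at least $1/2$.

Let $\phi$ be smooth, supported in $[-1,1]$ and equal to $1$ on $[-1/2,1/2]$. With
independent uniform signs $\epsilon_k$, set
\[
g(v)=\tau^\kappa\sum_{k\in\bbZ}\epsilon_k\,\phi(v/\tau-k).
\]
Then $\norm{g}_\kappa\le C$ for every choice of signs. Fix a point of
$\mathcal E$, and let $k$ be an integer nearest to $u/\tau$. The remainder
$R_W(g)$ involves $u_\alpha$ only for $W_\alpha\le W$, and all these values have
$\phi(u_\alpha/\tau-k)=0$. So the coefficient of $\epsilon_k$ in $R_W(g)$ is
$\tau^\kappa L$, and the average of $R_W(g)^2$ over the signs is at least
$\tau^{2\kappa}L^2$.

Since $L>0$ almost surely and $\pi_0(\mathcal E)\ge1/2$, the integral
$\int_{\mathcal E}L^2d\pi_0$ is bounded below by a positive constant independent
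of $W$. Comparison with \eqref{eq:rem} gives
\[
W^{-\kappa/\sigma}(\log W)^{-\kappa D/\eta}\le CW^{-1/2}(\log W)^{D-1}.
\]
Letting $W\to\infty$ yields $\sigma\le2\kappa$. \qed

\end{document}
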